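# Optimal hitting times for stochastic gradient descent: the critical dimension is four

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed step size, stochastic gradient descent with Gaussian noise needs a time of order $r^{-d}$ to enter a ball of radius $r$ around a minimizer in $\mathbb R^d$. We ask how far this time can be reduced by choosing the step sizes. We find the exact order in every dimension, for smooth dissipative losses that need not be convex. Write $\ell=\log(1/r)$. The best deterministic schedule needs time of order $r^{-2/3}$, $r^{-1}\ell^{1/2}$ and $r^{-3/2}$ in dimensions $1,2,3$, and $r^{-2}$ in all higher dimensions. The best adaptive rule needs $\ell$, $\ell^2\log\ell$, $r^{-1}$ and $r^{-2}/\ell$ in dimensions $1,2,3,4$, and $r^{-2}$ in all higher dimensions. In dimension four we compute the optimal constant for every Hessian, and attain it with a rule whose hitting time is asymptotically exponential. Above dimension four, at an isotropic minimum, the exponential law gives way to the exit time of a $(d-4)$-dimensional Brownian motion from a ball.

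## 1 Introduction

Training a model in machine learning amounts to minimizing a loss $f:\mathbb R^d\to\mathbb R$ whose gradient is observed with error. A standard model of the resulting algorithm, stochastic gradient descent (SGD), is

$$X_{n+1}=X_n-\delta_n\big(\nabla f(X_n)+\sigma\xi_{n+1}\big),\tag{1}$$

where $\sigma>0$ and the $\xi_n$ are independent standard Gaussian vectors. The user chooses the step sizes $\delta_n\ge0$, which multiply both the gradient and its error.

### 1.1 The problem of choosing the step size

Step sizes are usually chosen to make the error small at a prescribed time. The classical choice $\delta_n\asymp1/n$ gives a distance of order $n^{-1/2}$ from a nondegenerate minimizer $x^*$ [4, 16]. Optimal choices for criteria of this kind have been studied by control theory [11], by worst-case analysis [8], and for least squares [5].

Galatolo and Chrétien [6] measure performance by the hitting time

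$$\tau_r=\inf\{n\ge0:\ |X_n-x^*|\le r\}.$$

For a fixed step size, their theorem says that $\tau_r$ is asymptotically exponential as $r\to0$. Its mean is the reciprocal of the stationary mass of the ball, so it has order $r^{-d}$. Taking the better of fixed and classical decreasing steps thus gives the time scale $r^{-\min(d,2)}$.

### 1.2 Our approach: minimizing the hitting time

We ask: **how small can $\mathbb E\tau_r$ be made by choosing the steps?** We consider *schedules*, which are fixed in advance, and *adaptive rules*, which may use the past of the trajectory. With $\ell=\log(1/r)$, the answer up to constant factors is as follows.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|---|
| Fixed step [6] | $r^{-1}$ | $r^{-2}$ | $r^{-3}$ | $r^{-4}$ | $r^{-d}$ |
| Best schedule | $r^{-2/3}$ | $r^{-1}\ell^{1/2}$ | $r^{-3/2}$ | $r^{-2}$ | $r^{-2}$ |
| Best adaptive rule | $\ell$ | $\ell^2\log\ell$ | $r^{-1}$ | $r^{-2}/\ell$ | $r^{-2}$ |

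Times below $r^{-2}$ do not contradict statistical lower bounds, because the orbit can pass through the ball without the user knowing when it does.

The following heuristic explains the number four. With a small constant step $\delta$, the iterates fill a region of radius $\sqrt\delta$ and forget their position every $1/\delta$ steps. If $d\ge3$ and $r^2\le\delta\le r$, each such period contains a hit with probability about $(r/\sqrt\delta)^{d-2}$. The hitting time is then about $r^{2-d}\delta^{(d-4)/2}$. So larger steps help below dimension four and hurt above it. The main work is to prove lower bounds for *all* choices of steps, including restarts, oscillations and occasional very large steps.

Earlier hitting-time results in optimization concern other regimes. Chen, Du and Tong [3] give upper bounds on the time to reach approximate stationary points. Azizian, Iutzeler, Malick and Mertikopoulos [1] study barrier crossing at a small constant step. Ozgul et al. [14] show that decaying steps can accelerate global optimization exponentially in the dimension. We know of no earlier determination of the optimal time for a shrinking target.

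On the dynamical side, the closest work after [6] is that of Galatolo and Marinucci [7]. For rapidly mixing nonautonomous systems, they identify the hitting-time exponent from the first $N$ at which $\sum_{n\le N}\mathbb P(|X_n-x^*|\le r)$ reaches $1$. This principle cannot answer our question. For a quadratic loss with $\delta_n\asymp1/n$ it would predict $r^{-2d/(d+2)}$, which by Theorem 1 no schedule attains when $d\ge3$. Small steps make the visits cluster, so the capacity of the target matters as well as its mass.

The adaptive problem is related to the control of random walks towards a point [9] and to minimal-time problems for one-dimensional diffusions [10]. We use the standard verification method of such problems.

## 2 Main results

### 2.1 SGD with variable steps and its optimal hitting times

**Standing assumptions.**

**(a) Smoothness.** The gradient $\nabla f$ is $L$-Lipschitz.

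**(b) Dissipativity.** There are $C_0,R_0>0$ such that $\langle\nabla f(x),x\rangle\ge C_0|x|$ for $|x|\ge R_0$.

**(c) Nondegenerate target.** We have $\nabla f(x^*)=0$, the loss is $C^3$ near $x^*$, and $H=\nabla^2f(x^*)$ is positive definite. Its extreme eigenvalues are $h_-\le h_+$.

**(d) Initialization.** The point $X_0$ is independent of the noise, has a bounded density, and satisfies $\mathbb E|X_0|^2<\infty$.

A *schedule* is a deterministic sequence in $[0,\infty)$. An *adaptive rule* is a sequence of nonnegative random variables in which $\delta_n$ is measurable with respect to $X_0,\xi_1,\dots,\xi_n$. Both may depend on $f$, $x^*$ and $r$. Let $\mathcal T_{\rm sch}(r)$ and $\mathcal T_{\rm ad}(r)$ be the infima of $\mathbb E\tau_r$ over the two classes.

Throughout, $r$ is sufficiently small. Positive constants $c,C$, and those implicit in $\asymp$, may depend on $d,f,\sigma$ and the law of $X_0$. They never depend on $r$, and in the lower bounds they do not depend on the steps.

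**Theorem 1.** *We have $\mathcal T_{\rm sch}(r)\asymp S(r)$, where*

$$S(r)=\begin{cases}r^{-2/3},&d=1,\\ r^{-1}\ell^{1/2},&d=2,\\ r^{-3/2},&d=3,\\ r^{-2},&d\ge4.\end{cases}$$

*Moreover, every schedule satisfies $\mathbb P(\tau_r\le N)\le CN/S(r)$ for all integers $N\ge1$.*

**Theorem 2.** *We have*

$$\mathcal T_{\rm ad}(r)\asymp\begin{cases}\ell,&d=1,\\ \ell^2\log\ell,&d=2,\\ r^{-1},&d=3,\\ r^{-2}/\ell,&d=4,\\ r^{-2},&d\ge5.\end{cases}$$

The rules attaining these orders use the position relative to $x^*$, but they do not depend on $r$. For $d\ge5$, even this information improves on a schedule by only a constant factor.

### 2.2 Sharp constants and hitting time distribution

**Theorem 3.** *If $d=4$, then*

$$\mathcal T_{\rm ad}(r)\sim\frac{\sigma^2}{m\,r^2\log(1/r)},\qquad m=\frac{(\operatorname{tr}H)^2+2\operatorname{tr}(H^2)}{24}.$$

*If $d\ge5$, then*

$$\frac{(d-4)\sigma^2}{h_+^2}\le\liminf_{r\to0}r^2\mathcal T_{\rm ad}(r)\le\limsup_{r\to0}r^2\mathcal T_{\rm ad}(r)\le\frac{(d-4)\sigma^2}{h_-^2}.$$

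Consider the rule that uses a sufficiently small constant step outside a sufficiently small ball around $x^*$. Inside that ball, with $x=X_n-x^*$, it uses

$$\delta_n=\frac{m|x|^4\log(1/|x|)}{\sigma^2\langle Hx,x\rangle}\quad(d=4),\qquad \delta_n=\frac{\langle Hx,x\rangle}{(d-4)\sigma^2}\quad(d\ge5).\tag{2}$$

To leading order, the second formula is proportional to $f(X_n)-f(x^*)$, like Polyak's step [15].

**Theorem 4.** *Suppose that $d=4$, or that $d\ge5$ and $H$ is a multiple of the identity. Under the rule (2), $\mathbb E\tau_r\sim\mathcal T_{\rm ad}(r)$, and $\tau_r/\mathbb E\tau_r$ converges in distribution. For $d=4$ the limit is exponential with mean one. For $d\ge5$ it is $(d-4)\Theta_{d-4}$, where $\Theta_k$ is the exit time from the unit ball of a standard Brownian motion in $\mathbb R^k$ started at $0$.*

We do not determine the leading constants in the remaining cases, and we treat only the Gaussian model (1).

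**Strategy of proof.** For a schedule, symmetrization bounds the density of $X_n$ in terms of a scalar recursion. This recursion limits the total noise that can be injected while the density is high. A capacity estimate then gives the lower bound. The upper bound compares SGD with its linearization in relative entropy. For adaptive rules, we construct functions that blow up at $x^*$ and whose expected increase in one step is bounded for every step size. We then find steps that achieve a comparable increase.

## 3 Koopman operators and regularization lemmas

Replacing $(f,\delta_n)$ by $(f/\sigma,\sigma\delta_n)$, we assume $\sigma=1$. We use (b) only through two consequences: $f\to\infty$ at infinity, and $|\nabla f|\ge C_0$ outside a ball. Both survive translation, so we assume $x^*=0$. Write $B_r=\{|x|\le r\}$.

### 3.1 The Koopman operators

After changing the sign of the noise, (1) reads $X_{n+1}=T_{\delta_n}X_n+\delta_n\xi_{n+1}$. Here and below,

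$$T_\delta x=x-\delta\nabla f(x),\qquad G_\delta\psi(y)=\mathbb E\psi(y+\delta\xi),\qquad P_\delta\psi=(G_\delta\psi)\circ T_\delta .$$

Put $a=(1-L\delta)_+$. Assumptions (a) and (c) give, for all $x,y$,

$$|T_\delta x-T_\delta y|\ge a|x-y|,\qquad T_\delta0=0,\qquad|\nabla f(x)-Hx|\le C|x|^2.\tag{3}$$

If $\psi\ge0$ is radial and nonincreasing, then so is $G_\delta\psi$. For such $\psi$,

$$P_\delta\psi(x)\le G_\delta\psi(ax)\le G_\delta\psi(0).\tag{4}$$

### 3.2 Regularization along a schedule

Given a schedule, define

$$a_n=(1-L\delta_n)_+,\qquad v_0=1,\qquad v_{n+1}=a_n^2v_n+\delta_n^2,\qquad u_n=\delta_n/v_{n+1}.$$

The next lemma is a comparison of concentrations in the tradition of Talenti [17]. A star denotes symmetric decreasing rearrangement. For a set, it denotes the centred ball of the same volume. We use Riesz's inequality [12, Theorem 3.7]: for nonnegative functions vanishing at infinity, $\int g_1(g_2*g_3)\le\int g_1^*(g_2^**g_3^*)$.

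**Lemma 5.** *Under any schedule, $X_n$ has a density bounded by $Cv_n^{-d/2}$.*

*Proof.* Let $\gamma_v=\mathcal N(0,vI)$. We show by induction that

$$\mathbb P(X_n\in E)\le C_*\gamma_{v_n}(E^*)$$

for all Borel sets $E$ of finite volume. For $n=0$ this holds with some $C_*\ge1$, since $\mathbb P(X_0\in E)\le\min(1,C|E|)$.

The induction step is trivial if $\delta_n=0$. Otherwise, put $g=G_{\delta_n}\mathbf 1_E$, so that $\mathbb P(X_{n+1}\in E)=\mathbb Eg(T_{\delta_n}X_n)$. If $a_n=0$, it suffices to note that $g\le\gamma_{\delta_n^2}(E^*)$.

If $a_n>0$, then $|T_{\delta_n}^{-1}D|\le a_n^{-d}|D|$ by (3). Hence $\mathbb P(T_{\delta_n}X_n\in D)\le C_*\gamma_{a_n^2v_n}(D^*)$. Applying this to the superlevel sets of $g$ gives

$$\mathbb P(X_{n+1}\in E)\le C_*\int g^*\,d\gamma_{a_n^2v_n}.$$

For each centred ball $B$, Riesz's inequality yields

$$\int_Bg^*=\sup_{|D|=|B|}\int_Dg\le\int_BG_{\delta_n}\mathbf 1_{E^*}.$$

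The density of $\gamma_{a_n^2v_n}$ is a positive mixture of indicators of centred balls. Therefore $\int g^*d\gamma_{a_n^2v_n}\le\int G_{\delta_n}\mathbf 1_{E^*}\,d\gamma_{a_n^2v_n}=\gamma_{v_{n+1}}(E^*)$. ∎

**Lemma 6.** *For every schedule and every $N\ge1$,*

$$\frac1{v_N}+\sum_{n<N}(u_n-L)^2\le1+L^2N.$$

*In particular, $v_n\ge c/N$ for $n\le N$, and $\sum_{n<N}(u_n+u_n^2)\le CN$.*

*Proof.* Put $t=a_n^2v_n/v_{n+1}=1-\delta_nu_n$. If $a_n>0$, then $v_{n+1}/v_n=a_n^2/t\ge2a_n-t$. If $a_n=0$, then $t=0$, and $v_{n+1}/v_n\ge2a_n-t$ holds trivially. Since $a_n\ge1-L\delta_n$, division by $v_{n+1}$ gives

$$\frac1{v_n}\ge\frac1{v_{n+1}}-2Lu_n+u_n^2.$$

Now sum over $n$. ∎

Without the sum, this is the familiar statement that precision grows at most linearly with the number of observations. The sum is what will control the clustering of visits.

## 4 The optimal schedule

### 4.1 A bound for all schedules

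**Proposition 7.** *Every schedule satisfies $\mathbb P(\tau_r\le N)\le CN/S(r)$ for $N\ge1$.*

*Proof.* We may assume $N\le S(r)$. For $d=1$, Lemmas 5 and 6 and a union bound give $\mathbb P(\tau_r\le N)\le CrN^{3/2}=C(N/S(r))^{3/2}$. Assume from now on that $d\ge2$.

*Step 1: a test function.* Fix a smooth nonincreasing function $\phi$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put

$$\begin{aligned}\psi(x)&=\phi(|x|/r-1),&\kappa&=r^{d-2}&&(d\ge3),\\ \psi(x)&=\phi\big(4\ell^{-1}\log(|x|/r)\big),&\kappa&=1/\ell&&(d=2).\end{aligned}$$

Then $\psi=1$ on $B_r$. Its integral is at most $Cr^d$ for $d\ge3$, and at most $\pi r^{3/2}$ for $d=2$. Direct computation and Lemma 6 give

$$\|\Delta\psi\|_1\le C\kappa,\qquad\|\psi\|_1\le C\kappa/N\le C\kappa v_n\quad(n\le N).\tag{5}$$

*Step 2: splitting the times.* Let $0<v_*\le\min\{1/2,1/(8L^2)\}$. By Lemma 5, the probability of a visit to $B_r$ at some time $n\le N$ with $v_n>v_*$ is at most $CNr^dv_*^{-d/2}$.

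For the other times, put

$$\chi_n=\min\{1,(2-v_n/v_*)_+\},\qquad Z_n=\chi_n\psi(X_n).$$

Then $Z_n\ge0$ and $Z_0=0$, and a visit at a time with $v_n\le v_*$ forces $Z_n=1$. By optional stopping, the probability of such a visit by time $N$ is at most $\sum_{n<N}e_n$, where

$$e_n=\mathbb E\big(\chi_{n+1}P_{\delta_n}\psi-\chi_n\psi\big)_+(X_n).$$

*Step 3: estimating $e_n$.* We have $e_n=0$ unless $v_{n+1}<2v_*$. In that case $\delta_n\le1/(2L)$, so $a_n\ge1/2$ and $v_n\le8v_*$.

If $\delta_n^2>v_n$, then Lemma 5 and (5) give

$$e_n\le\mathbb E\psi(X_{n+1})\le C\kappa v_{n+1}^{-d/2}\delta_n^2 .$$

If $\delta_n^2\le v_n$, then $v_{n+1}\le2v_n$, so the density of $X_n$ is at most $Cv_{n+1}^{-d/2}$. Also,

$$\chi_{n+1}-\chi_n\le(v_n-v_{n+1})_+/v_*\le16L\delta_n .$$

We have $\psi(a_n\cdot)\ge\psi$, and the heat equation gives $\|G_\delta\psi-\psi\|_1\le\frac12\delta^2\|\Delta\psi\|_1$. Hence, by (4),

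$$\|(P_{\delta_n}\psi-\psi)_+\|_1\le\tfrac12a_n^{-d}\delta_n^2\|\Delta\psi\|_1+(a_n^{-d}-1)\|\psi\|_1 .$$

Using (5), we find in both cases that

$$e_n\le C\kappa v_{n+1}^{-d/2}(\delta_n^2+\delta_nv_{n+1})=C\kappa\,v_{n+1}^{2-d/2}(u_n^2+u_n).$$

*Step 4: summation.* For $d=2,3$, Lemma 6 now gives

$$\mathbb P(\tau_r\le N)\le CN\big(r^dv_*^{-d/2}+\kappa v_*^{2-d/2}\big).$$

Taking $v_*=r\ell^{1/2}$ for $d=2$ and $v_*=r$ for $d=3$ proves the claim. For $d\ge4$, take $v_*$ constant and use $v_{n+1}\ge c/N$. This gives $\mathbb P(\tau_r\le N)\le CNr^d+C(Nr^2)^{d/2-1}\le CNr^2$. ∎

### 4.2 One attempt at the target

Put $\eta=r^{2/3},\ r\ell^{1/2},\ r,\ r^2$ for $d=1$, $d=2$, $d=3$, $d\ge4$ respectively. Then

$$r^2\le\eta,\qquad S(r)\eta\ge1,\qquad S(r)\eta^2\le1.$$

Let $\bar\delta\le1/(2L)$ be the constant step fixed in the Appendix. Put $N=\lceil2S(r)/h_-\rceil$ and $n_0=\lceil2/(h_-\bar\delta)\rceil$. An *attempt* is the finite schedule

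$$\delta_n=\max\Big\{\eta,\ \frac2{h_-(n+n_0)}\Big\},\qquad0\le n<3N.$$

It satisfies $\delta_n\le\bar\delta$ and $\sum\delta_n^2\le C$. Also, $\delta_n=\eta$ for $n\ge N$.

**Lemma 8.** *For every $R$ there is $c_R>0$, independent of $r$, such that an attempt started at any $x\in B_R$ visits $B_r$ with probability at least $c_R$.*

*Proof.* Constants in this proof may depend on $R$.

*Step 1: the linearized chain.* Let $Y_0=x$ and $Y_{n+1}=(I-\delta_nH)Y_n+\delta_n\xi_{n+1}$. We have

$$\mathbb E|Y_{n+1}|^2\le(1-h_-\delta_n)\mathbb E|Y_n|^2+d\delta_n^2,\qquad\delta_{n+1}\ge\delta_n(1-h_-\delta_n/2).$$

Induction gives $\mathbb E|Y_n|^2\le C\delta_n$. Since $Y_n$ is Gaussian, $\mathbb E|Y_n|^4\le C\delta_n^2$. For $n\ge N$, the covariance of $Y_{n+k}$ given $Y_n$ is

$$\eta^2\sum_{j<k}(I-\eta H)^{2j}\ge c\min(k\eta^2,\eta)\,I.\tag{6}$$

So for $2N\le n<3N$, the covariance of $Y_n$ is comparable to $\eta I$ and its mean is $O(\sqrt\eta)$. Thus $\mathbb P(Y_n\in B_r)\asymp r^d\eta^{-d/2}$. For $d\ge4$ this is already bounded below.

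For $d\le3$, let $Z$ count the visits to $B_r$ at these times. Then $\mathbb EZ\asymp Nr^d\eta^{-d/2}\asymp1$. By (6), the conditional expected number of further visits after any given visit is at most

$$C(r/\eta)^d\sum_{1\le k\le1/\eta}k^{-d/2}+CNr^d\eta^{-d/2}\le C.$$

Therefore $\mathbb EZ^2\le C\,\mathbb EZ$, and $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge c$.

*Step 2: change of measure.* Let $\mathbb Q$ and $\mathbb P_x$ be the laws of the paths of $Y$ and $X$ during the attempt. The chain rule for relative entropy and (3) give

$$\operatorname{KL}(\mathbb Q\,\|\,\mathbb P_x)=\frac12\sum_n\mathbb E|\nabla f(Y_n)-HY_n|^2\le C\sum_n\delta_n^2\le C.$$

Every event $E$ satisfies $\mathbb Q(E)\log(1/\mathbb P_x(E))\le\operatorname{KL}(\mathbb Q\|\mathbb P_x)+\log2$. Apply this to the event of visiting $B_r$. ∎

### 4.3 Proof of Theorem 1

Proposition 7, with $N$ a small multiple of $S(r)$, gives the lower bound.

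For the upper bound, repeat a cycle made of $j_0$ steps of size $\bar\delta$ followed by one attempt. Let $V$ and $K$ be as in (16). An attempt increases the expectation of $V$ by at most a constant $C_1$. Hence a cycle started at $x$ changes it by at most

$$C_1-j_0+C\sum_{j<j_0}\mathbb P_x(X_j\in K).$$

Fix $j_0\ge C_1+2$. Since $|T_{\bar\delta}x|\ge|x|/2$, the sum tends to $0$ as $|x|\to\infty$. The change is therefore at most $-1$ outside a ball $K'$, and at most $C$ everywhere, uniformly in $r$.

Starting from $K'$, the point $X_{j_0}$ lies in a fixed ball with probability at least $1/2$. By Lemma 8, the cycle then visits $B_r$ with probability at least $c$. Apply Lemma 15 to the kernel of one cycle, killed on visiting $B_r$. The expected number of cycles is at most $\mathbb EV(X_0)+C$. Each cycle has length $j_0+3N\le CS(r)$. ∎

## 5 Lower bounds for adaptive rules

**Lemma 9.** *Let $\psi:\mathbb R^d\to[0,\infty]$ satisfy $\mathbb E\psi(X_0)<\infty$, and let $\Gamma>0$. Suppose that $P_\delta\psi\le\psi+\Gamma$ outside $B_r$ for all $\delta\ge0$. Then*

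$$\Gamma\,\mathcal T_{\rm ad}(r)\ge\inf_{B_r}\psi-\mathbb E\psi(X_0).$$

*Proof.* For any rule with $\mathbb E\tau_r<\infty$, we have $\mathbb E\psi(X_{n\wedge\tau_r})\le\mathbb E\psi(X_0)+\Gamma\,\mathbb E\tau_r$. Apply Fatou's lemma. ∎

All the functions used below are locally integrable and bounded at infinity. So $\mathbb E\psi(X_0)<\infty$ by (d).

### 5.1 Below the critical dimension

**Proposition 10.** *The lower bounds of Theorem 2 hold for $d\le3$.*

*Proof.* Let $\Phi\in C^2(\mathbb R)$ vanish on $(-\infty,0]$ and satisfy $\Phi''(s)=\log(1+s_+)$. Then $\Phi'(s)\sim s\log s$ and $\Phi(s)\sim\frac12s^2\log s$ as $s\to\infty$. For $d=1,2,3$ respectively, take

$$\psi(x)=\log_+(1/|x|),\qquad\psi(x)=\Phi(\log(1/|x|)),\qquad\psi(x)=1/|x|.$$

Each is radial and nonincreasing, and satisfies $|\nabla\psi(x)|\le C|x|^{-2}$. By Lemma 9, it suffices to prove $P_\delta\psi\le\psi+C$ for all $\delta$.

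*Step 1: the effect of the noise.* Fix a unit vector $\mathbf e$. We claim that, uniformly in $t>0$,

$$\mathbb E\psi(tY)\le\psi(t\mathbf e)+C\quad\text{if }Y=\xi\text{ or }Y=\mathbf e+\eta\xi,\ 0<\eta\le2.\tag{7}$$

Put $D=-\log|Y|$. The densities of these vectors $Y$ are uniformly bounded on $B_{1/2}$, so each moment of $|D|$ is uniformly bounded. For $d=1$, (7) follows from $\psi(tY)\le\psi(t\mathbf e)+D_+$. For $d=3$, it follows from superharmonicity of $1/|x|$ and from $\mathbb E|\xi|^{-1}=\sqrt{2/\pi}<1$.

For $d=2$, put $s=\log(1/t)$. Since $\Phi''$ is nonnegative and $1$-Lipschitz,

$$\mathbb E\Phi(s+D)-\Phi(s)\le\Phi'(s)\,\mathbb ED+\Phi''(s)\,\mathbb ED^2+C.\tag{8}$$

If $Y=\xi$, then $\mathbb ED=(\gamma_{\rm Euler}-\log2)/2<0$, so the right side is bounded above.

If $Y=\mathbf e+\eta\xi$, splitting according to whether $\eta|\xi|\le1/2$ gives $\mathbb ED^2\le C\eta^2$. Averaging the logarithm over circles gives

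$$-\mathbb ED=\mathbb E\log_+(\eta|\xi|)\ge\mathbb P(\eta|\xi|\ge e)\ge e^{-4/\eta^2}.$$

When $\eta^2\Phi''(s)\le8$, the right side of (8) is at most $C$. Otherwise $s>0$ and $e^{-4/\eta^2}\ge(1+s)^{-1/2}$. The right side is then at most

$$-(1+s)^{-1/2}\Phi'(s)+C\log(1+s)+C,$$

which is bounded above. This proves (7).

*Step 2: the effect of the gradient.* If $\delta\ge|x|$, then (4) and (7) give $P_\delta\psi(x)\le\mathbb E\psi(|x|\xi)\le\psi(x)+C$. If $\delta\ge1/(2L)$, then (4) gives $P_\delta\psi\le C$. In the remaining case, $a\ge1/2$ and $\delta\le2|ax|$. So

$$P_\delta\psi(x)\le\psi(ax)+C\le\psi(x)+C\delta/|x|+C\le\psi(x)+C.\qquad∎$$

### 5.2 The critical dimension

Write $\rho=|x|$, $\theta=x/|x|$ and $q(\theta)=\langle H\theta,\theta\rangle$. For $d=4$, the average of $q^2$ over the sphere $S^3$ is $m$. Hence there is a smooth function $b$ with

$$\Delta_{S^3}b=2-2q^2/m .$$

For $A\ge0$ and $\nu\in\{1,3/2\}$, put

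$$s=A+\log\frac1\rho,\qquad\psi_\nu(x)=\frac1{m\rho^2}\Big(\frac1{s^\nu}+\frac{\nu b(\theta)}{s^{\nu+1}}\Big),\qquad\alpha(x)=\frac{2q(\theta)}{m\rho^2s}.$$

In dimension four, $\Delta\big(\rho^{-2}g(s,\theta)\big)=\rho^{-4}(g_{ss}+2g_s+\Delta_{S^3}g)$. It follows that, uniformly in $A$,

$$\nabla\psi_\nu=-\frac{2\big(\theta+O(1/s)\big)}{m\rho^3s^\nu},\qquad\Delta\psi_\nu=-\frac\nu2\alpha^2s^{1-\nu}\big(1+O(1/s)\big).\tag{9}$$

**Proposition 11.** *If $d=4$, then $\liminf_{r\to0}r^2\ell\,\mathcal T_{\rm ad}(r)\ge1/m$.*

*Proof. Step 1: a superharmonic function.* Let $0\le\zeta\le1$ be a smooth cutoff, equal to $1$ on $B_1$ and to $0$ outside $B_2$. For large $A$, put

$$\psi=\zeta\psi_1+\frac{C_2}{A|x|}.$$

By (9), $\Delta\psi_1<0$ on $B_1\setminus\{0\}$. On $B_2\setminus B_1$ we have $\Delta(\zeta\psi_1)=O(1/A)$, while $\Delta|x|^{-1}=-|x|^{-3}$. So $\Delta\psi\le0$ off the origin for a suitable $C_2$ independent of $A$. Since $\psi\to\infty$ at $0$, it is superharmonic on $\mathbb R^4$.

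Uniformly in large $A$, the function $|x|\psi(x)$ is comparable to the nonincreasing function of $\rho$ that equals $1/(\rho s)$ for $\rho\le1$ and $1/A$ for $\rho\ge1$. Together with (9), this gives, with $C$ independent of $A$,

$$\psi(z)\le C\psi(y)\frac{|y|}{|z|}\ \ (|z|\ge|y|),\qquad|z||\nabla\psi(z)|\le C\psi(z),\qquad\psi(z)\le\frac CA\big(|z|^{-2}+|z|^{-1}\big).\tag{10}$$

*Step 2: choice of constants.* Fix $\varepsilon\in(0,1)$. By (3) and (9), there are $\beta\in(0,1/4)$ and $\rho_0>0$ such that, for all large $A$,

$$-\langle\nabla f(x),\nabla\psi(z)\rangle\le(1+\varepsilon)\alpha(x),\qquad\Delta\psi(z)\le-\tfrac12(1-\varepsilon)\alpha(x)^2\tag{11}$$

whenever $0<|x|\le\rho_0$ and $|z-x|\le2\beta|x|$. Indeed, the added term $C_2/(A|x|)$ only improves the second inequality. Its relative contribution to the first is $O(\rho s/A)=O(\rho\log(e/\rho))$.

Choose $\eta_0>0$ with $\mathbb E\min(|\xi|,\beta/\eta_0)^2\ge4(1-\varepsilon)$. A further constant $\delta_*\le\beta/L$, independent of $A$, is fixed in Case 2 below.

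*Step 3: one step of the chain.* Put $y=T_\delta x$, and let $M(t)$ be the mean of $\psi$ over the sphere of radius $t$ around $y$. Then $M$ is nonincreasing and $P_\delta\psi(x)=\mathbb EM(\delta|\xi|)$. If $\delta\le\delta_*$, then $|y-x|\le L\delta|x|\le\beta|x|$.

*Case 1: $|x|\le\rho_0$ and $\delta\le\min(\delta_*,\eta_0|x|)$.* Write $\alpha=\alpha(x)$. By (11), $\psi(y)\le\psi(x)+(1+\varepsilon)\alpha\delta$ and

$$M(t)\le\psi(y)-\tfrac1{16}(1-\varepsilon)\alpha^2\min(t,\beta|x|)^2 .$$

Therefore

$$P_\delta\psi(x)-\psi(x)\le(1+\varepsilon)\alpha\delta-\tfrac14(1-\varepsilon)^2\alpha^2\delta^2\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2 .$$

*Case 2: $\eta_0|x|\le\delta\le\delta_*$.* The first bound in (10) gives $M(t)\le\psi(y)/2$ for $t\ge C_3|x|$, with $C_3$ independent of $A$. So $P_\delta\psi(x)\le(1-c)\psi(y)$, where $c=\frac12\mathbb P(|\xi|\ge C_3/\eta_0)$. The second bound gives $\psi(y)\le e^{C\delta_*}\psi(x)$. Fix $\delta_*$ so small that $(1-c)e^{C\delta_*}\le1$. Then $P_\delta\psi(x)\le\psi(x)$.

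*Case 3: $\delta>\delta_*$ or $|x|>\rho_0$.* If $\delta>\delta_*$, the third bound in (10) gives $P_\delta\psi\le C(\delta_*)/A$. Otherwise it gives $P_\delta\psi(x)\le\psi(y)\le C(\rho_0)/A$. Fix $A$ so large that both quantities are at most $1$.

Lemma 9 now applies with $\Gamma=(1+\varepsilon)^2/(1-\varepsilon)^2$. We have $\inf_{B_r}\psi\sim1/(mr^2\ell)$. Let $r\to0$, and then $\varepsilon\to0$. ∎

### 5.3 Above the critical dimension

**Proposition 12.** *If $d\ge5$, then $\liminf_{r\to0}r^2\mathcal T_{\rm ad}(r)\ge(d-4)/h_+^2$.*

*Proof.* Fix $p\in(2,3)$ and put $c_p=d-2-p>0$. For $\varepsilon>0$, the bounded function $u(t,y)=(|y|^2+c_pt+\varepsilon)^{-p/2}$ satisfies $\partial_tu\ge\frac12\Delta u$. Comparing it with the solution of the heat equation and letting $\varepsilon\to0$ gives

$$\mathbb E|y+\delta\xi|^{-p}\le(|y|^2+c_p\delta^2)^{-p/2}.$$

(For $p=2$ this inequality is known from James–Stein estimation [2].)

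Suppose that $|\nabla f(x)|\le h|x|$. Then $|T_\delta x|/|x|+h\delta\ge1$. By Cauchy–Schwarz,

$$\big(|T_\delta x|^2+c_p\delta^2\big)\big(|x|^{-2}+h^2/c_p\big)\ge1.$$

So $\psi(x)=|x|^{-p}$ satisfies $P_\delta\psi(x)\le(|x|^{-2}+h^2/c_p)^{p/2}$ for every $\delta$.

Any fixed $h>h_+$ is admissible in a neighbourhood of $0$. Outside that neighbourhood, using $L$ in place of $h$ shows that $P_\delta\psi$ is bounded. Since $p>2$, Lemma 9 applies with

$$\Gamma=(1+o(1))\frac{ph^2}{2c_p}\,r^{2-p}.$$

Thus $\liminf r^2\mathcal T_{\rm ad}(r)\ge2c_p/(ph^2)$. Let $p\downarrow2$ and $h\downarrow h_+$. ∎

## 6 Optimal adaptive rules and their hitting time distribution

### 6.1 Occupation estimates

A *feedback rule* has the form $\delta_n=\delta(X_n)$. We require $\delta(\cdot)$ to be positive and continuous on a punctured closed ball around $0$, with $\delta(x)\le\min(\bar\delta,|x|)$ there, and to equal $\bar\delta$ outside that ball. Write $P\psi(x)=P_{\delta(x)}\psi(x)$.

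A *test function* is a function $\psi\ge0$ that tends to infinity at $0$ and is bounded outside every neighbourhood of $0$. Put $\bar\psi(t)=\sup_{|z|\ge t}\psi(z)$. We specify rules and test functions only near $0$, and extend test functions by zero.

**Lemma 13.** *Let $\psi$ be a test function, $g\ge0$ and $\beta\in(0,1/2]$. Suppose that, for all small $x\ne0$,*

$$\mathbb E_x\big[\psi(X_1)\wedge\bar\psi((1-\beta)|x|)\big]\ge\psi(x)+g(x).\tag{12}$$

*Then, for all sufficiently small $\varepsilon$ and all $r$,*

$$\mathbb E\sum_{n<\tau_r}(g\mathbf 1_{B_\varepsilon})(X_n)\le\bar\psi((1-\beta)r).$$

*Proof.* Suppose (12) holds for $0<|x|\le\rho_0$. Put $M_0=\bar\psi(\rho_0)$ and $M=\bar\psi((1-\beta)r)$. Take $\varepsilon$ so small that $\psi>M_0$ on $B_\varepsilon\setminus\{0\}$, and let $u=(\psi\wedge M-M_0)_+$.

Let $|x|>r$. If $\psi(x)\le M_0$, then $Pu(x)\ge0=u(x)$. Otherwise $|x|<\rho_0$, and (12) gives $Pu(x)\ge u(x)+g(x)$. So $Pu\ge u+g\mathbf 1_{B_\varepsilon}$ outside $B_r$. Since $0\le u\le M$, optional stopping proves the claim. ∎

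To verify (12) for $d\ge3$, we write

$$\mathcal L\psi=-\delta\langle\nabla f,\nabla\psi\rangle+\tfrac12\delta^2\Delta\psi,\qquad\mathcal E=\{\delta(x)|\xi_1|\le\beta|x|/2\}.$$

For small $x$, we have $|X_1-x|\le\beta|x|$ on $\mathcal E$. The left side of (12) is therefore at least $\mathbb E_x[\psi(X_1);\mathcal E]$.

**Lemma 14.** *Suppose that $|x|^3\le\delta(x)\le|x|^{4/3}$ near $0$. Let $\psi$ be a test function with $|D^j\psi(x)|\le C|x|^{-p-j}$ near $0$ for $0\le j\le4$, where $0<p<d$. Then, as $x\to0$,*

$$\mathbb E_x[\psi(X_1);\mathcal E]=\psi(x)+\mathcal L\psi(x)+O\big(|x|^{-p}(\delta^2+\delta^4|x|^{-4})\big).$$

*Moreover, $\mathbb E_x[\psi(x)+\psi(X_1);\mathcal E^c]\to0$.*

*Proof.* We have $\mathbb P(\mathcal E^c)\le C\exp(-c|x|^{-2/3})$. So replacing Gaussian moments on $\mathcal E$ by full moments costs less than any power of $|x|$.

Expand $\psi$ to third order in the increment $-\delta\nabla f(x)+\delta\xi_1$. Terms odd in $\xi_1$ vanish by symmetry, and $|\nabla f(x)|\le L|x|$. The terms other than $\psi+\mathcal L\psi$, including the remainder, are therefore

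$$O\big(|x|^{-p}(\delta^2+\delta^3|x|^{-2}+\delta^4|x|^{-4})\big).$$

The middle term is at most the sum of the other two. For the last claim, choose $t>1$ with $pt<d$. Then $\mathbb E_x\psi(X_1)^t\le C\delta^{-pt}$, and Hölder's inequality applies. ∎

### 6.2 Proof of Theorems 2 and 3

The lower bounds are Propositions 10–12. For the upper bounds, put $s=\log(1/|x|)$. Lemma 16 in the Appendix bounds the expected time outside $B_\varepsilon$ by a constant times one plus the expected time inside it. So for $d\le3$ it suffices to bound the time inside $B_\varepsilon$. In these dimensions we take $\beta=1/2$.

*Dimension one.* Take $\delta(x)=\eta|x|$ and $\psi=s$ on $B_1$. The left side of (12), minus $\psi(x)$, is at least $-\mathbb E_x\log\max(|X_1|/|x|,1/2)$. As $x\to0$, this tends to

$$-\mathbb E\log\max(|1+\eta\xi|,1/2)=\eta^2/2+o(\eta^2).$$

For a small fixed $\eta$, (12) therefore holds with $g=c$. Lemma 13 gives $\mathbb E\tau_r\le C\ell$.

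*Dimension two.* Take $\delta(x)=|x|/(10\sqrt{\log s})$ and $\psi=s^2$. Then $\mathbb P(\mathcal E^c)=s^{-100/32}\le s^{-3}$. Since $H$ is positive definite, $y=T_{\delta(x)}x$ satisfies $\frac34|x|\le|y|\le|x|$ for small $x$.

Put $D=\log(|y|/|X_1|)$. Harmonicity of the logarithm gives $\mathbb E[D;\mathcal E]=0$, and linearization gives $\mathbb E[D^2;\mathcal E]\ge c\delta^2/|x|^2$. Hence

$$\mathbb E_x[\psi(X_1);\mathcal E]\ge s^2(1-s^{-3})+c/\log s .$$

So (12) holds with $g=c/(2\log s)$, which is at least $c/(2\log\ell)$ on $B_\varepsilon\setminus B_r$. This gives $\mathbb E\tau_r\le C\ell^2\log\ell$.

*Dimension three.* Take $\delta(x)=|x|^{4/3}$ and $\psi=|x|^{-1}-|x|^{-2/3}$. Then $\Delta\psi=\frac29|x|^{-8/3}$, so $\mathcal L\psi\to1/9$. The error in Lemma 14 is $O(|x|^{1/3})$. Thus (12) holds with $g=1/10$, and $\mathbb E\tau_r\le C/r$.

*Dimensions $d\ge4$.* Use the rule (2), and define

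$$\begin{aligned}\psi&=\psi_1,&\tilde\psi&=\psi_{3/2},&F&=\frac1{mr^2\ell}&&(d=4,\text{ with }A=0),\\ \psi&=\frac{d-4}{h_-^2|x|^2},&\tilde\psi&=|x|^{-3/2},&F&=\frac{d-4}{h_-^2r^2}&&(d\ge5).\end{aligned}$$

For $d=4$ the rule is $\delta=2/\alpha$, so (9) gives

$$\mathcal L\psi_\nu=(2-\nu+o(1))\,s^{1-\nu}.$$

For $d\ge5$, direct computation gives

$$\mathcal L|x|^{-p}=\frac{p\,q(\theta)^2|x|^{2-p}}{d-4}\Big(1-\frac{d-2-p}{2(d-4)}+o(1)\Big).$$

In both cases the error in Lemma 14 is $O(|x|^{4-p}s^4)$, which is negligible.

It follows that $\tilde\psi$ satisfies (12) with $g=|x|^2$ and $\beta=1/2$. Its supremum over $|z|\ge r/2$ is $o(F)$. By Lemmas 13 and 16, for each fixed small $\varepsilon$,

$$\mathbb E\,\#\{n<\tau_r:\ |X_n|>\varepsilon\}=o(F).\tag{13}$$

For each fixed $\beta\in(0,1/2]$, the function $\psi$ satisfies (12) with $g=1-\beta$. Also, $\bar\psi((1-\beta)r)\sim(1-\beta)^{-2}F$. Lemma 13 and (13) give $\limsup\mathbb E\tau_r/F\le(1-\beta)^{-3}$. The rule does not depend on $\beta$, so

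$$\mathbb E\tau_r\le(1+o(1))F.\tag{14}$$

This completes both proofs. ∎

### 6.3 Proof of Theorem 4

Keep $\psi$ and $F$ as above. By (14) and Propositions 11 and 12, $\mathbb E\tau_r\sim\mathcal T_{\rm ad}(r)\sim F$.

Fix $\lambda>0$ and put $k=d-4$. On $[0,2]$, define

$$\phi(w)=1+\lambda w\quad(k=0),\qquad\phi(w)=\sum_{j\ge0}\frac{(k\lambda w/2)^j}{j!\,(k/2)_j}\quad(k\ge1),$$

where $(\cdot)_j$ is the rising factorial. Extend $\phi$ to a smooth compactly supported function on $[0,\infty)$.

For $k\ge1$, we have $\phi'+(2w/k)\phi''=\lambda\phi$ on $[0,2]$. The operator on the left is the generator of $|W_{t/k}|^2$, for a Brownian motion $W$ in $\mathbb R^k$. So in all cases $1/\phi(1)$ is the Laplace transform at $\lambda$ of the claimed limit. Put

$$u=\phi(\psi/F),\qquad R=F(Pu-u)-\lambda u .$$

*Step 1: the residual is negligible.* We show that

$$\mathbb E\sum_{n<\tau_r}|R(X_n)|=o(F).\tag{15}$$

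Outside $B_\varepsilon$, the step is bounded below, so $\psi$ and $P\psi$ are bounded there. Since $\phi$ is Lipschitz, $|R|\le C_\varepsilon$ there. By (13), these times contribute $o(F)$.

Now let $r<|x|\le\varepsilon$. Put $w=\psi(x)/F$ and $J=\psi(X_1)-\psi(x)$. Take $\beta=1/5$, so that $w\le2$, and $\psi(X_1)/F\le2$ on $\mathcal E$. By Lemma 14, $\mathbb E_x[J;\mathcal E]=1+o(1)$ and $\mathbb E_x[|J|;\mathcal E^c]=o(1)$. In this step, $o(1)$ refers to $x\to0$, uniformly in $r<|x|$.

If $d\ge5$, then on $\mathcal E$,

$$J=\delta\langle\nabla\psi(x),\xi_1\rangle+O(1+|\xi_1|^2),\qquad\delta^2|\nabla\psi|^2=4\psi/k.$$

Taylor's formula gives

$$R=\phi'(w)+\frac{2w}k\phi''(w)-\lambda\phi(w)+o(1)+O(F^{-2}|x|^{-3})=o(1).$$

Using (14) and letting $\varepsilon\to0$ proves (15).

If $d=4$, then $\phi$ is affine on $[0,2]$, so $R=o(1)-\lambda^2w$. It remains to bound the sum of the terms $w$. We have $\mathcal L|x|^{-3}\ge cs^2/|x|$ near $0$. Lemmas 13 and 14, applied to $|x|^{-3}$, give

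$$\mathbb E\sum_{n<\tau_r}\Big(\frac{s^2}{|x|}\mathbf 1_{B_\varepsilon}\Big)(X_n)\le Cr^{-3}.$$

Since $|x|s^3\ge r\ell^3$ on $B_\varepsilon\setminus B_r$, we have $w\le Cr\ell^{-2}s^2/|x|$ there. The terms $w$ therefore contribute at most $Cr^{-2}\ell^{-2}=o(F)$. This proves (15) for $d=4$.

*Step 2: the overshoot.* Fix $\beta\in(0,1)$. For small $x$ with $|x|>r$, the transition density from $x$ at any point of $B_{(1-\beta)r}$ is at most

$$\delta(x)^{-d}\exp\big(-\beta^2|x|^2/(8\delta(x)^2)\big)\le C_\beta .$$

For $x$ away from $0$, the density is bounded because the step is bounded below. Hence

$$\mathbb P\big(|X_{\tau_r}|\le(1-\beta)r\big)\le C_\beta r^d(1+\mathbb E\tau_r)\to0 .$$

So $|X_{\tau_r}|/r\to1$ and $u(X_{\tau_r})\to\phi(1)$ in probability.

*Step 3: conclusion.* Put $z=(1+\lambda/F)^{-1}$. The conditional expected increment of $z^nu(X_n)$ is $z^{n+1}R(X_n)/F$. Since $u$ is uniformly bounded, optional stopping and (15) give

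$$\mathbb E\big[z^{\tau_r}u(X_{\tau_r})\big]=\mathbb Eu(X_0)+o(1)\longrightarrow\phi(0)=1 .$$

By Step 2, $\mathbb Ez^{\tau_r}\to1/\phi(1)$. Since $F\log z\to-\lambda$, it follows that $\mathbb Ee^{-\lambda\tau_r/F}\to1/\phi(1)$. The continuity theorem for Laplace transforms finishes the proof. ∎

## 7 Appendix: dissipativity and return times

In [6], the Foster–Lyapunov condition is obtained from the inequality $|T_\delta x|\le|x|-c$ for large $x$. That inequality does not follow from (b) alone, as $f(x)=x^4$ shows. We instead use (a), and take the loss itself as a Lyapunov function.

For $\delta\le1/L$, assumption (a) gives

$$P_\delta f\le f-\tfrac12\delta|\nabla f|^2+\tfrac12Ld\,\delta^2 .$$

Fix $0<\bar\delta\le\min\{1/(2L),\,C_0^2/(2Ld)\}$, and put $V=4(f-\min f)/(\bar\delta C_0^2)$. Then $0\le V\le C(1+|x|^2)$. Moreover, there is a ball $K$ such that

$$P_{\bar\delta}V\le V-1\ \text{ outside }K,\qquad P_\delta V\le V+C\delta^2\ \text{ everywhere, for }\delta\le\bar\delta.\tag{16}$$

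We use the following form of Foster's criterion (see [13]).

**Lemma 15.** *Let $Q$ be a sub-Markov kernel and $V\ge0$. Suppose that $QV\le V-1+C\mathbf 1_{K'}$, and that $Q1\le1-c$ on $K'$. Then the expected lifetime $\sum_{n\ge0}Q^n1$ is at most $V+C/c$.*

*Proof.* The nonnegative function $U=V+C/c$ satisfies $QU\le U-1$. Iterate this inequality. ∎

**Lemma 16.** *For every feedback rule and every small $\varepsilon>0$, there is $C_\varepsilon$ such that, for all $r$,*

$$\mathbb E\,\#\{n<\tau_r:|X_n|>\varepsilon\}\le C_\varepsilon\Big(1+\mathbb E\sum_{n<\tau_r}|X_n|^2\mathbf 1_{B_\varepsilon}(X_n)\Big).$$

*Proof.* Enlarge $K$ so that $\delta(x)=\bar\delta$ outside $K$. On $K\setminus B_\varepsilon$, the step is bounded above and below. So the chain jumps from there into $B_\varepsilon$ with probability bounded below.

By (16) and Lemma 15, $U(x)=\mathbb E_x\tau_\varepsilon$ is at most $C_\varepsilon(1+|x|^2)$. Since $U$ vanishes on $B_\varepsilon$, in fact $U(x)\le C_\varepsilon|x|^2$. As $\delta(x)\le|x|$ on $B_\varepsilon$, we get $PU(x)\le C_\varepsilon|x|^2$ there.

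Each excursion outside $B_\varepsilon$ begins either at time $0$ or immediately after a visit to $B_\varepsilon$. By the Markov property, the expectation to be bounded is at most

$$\mathbb EU(X_0)+\mathbb E\sum_{n<\tau_r}(\mathbf 1_{B_\varepsilon}PU)(X_n).$$

Assumption (d) and the bounds above complete the proof. ∎
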